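# WHEN OBSERVATION IS WORTHLESS IN A GAME OF PREDICTION OF PERIODIC SEQUENCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A period is drawn uniformly from $1,\dots,T$. Emitter selects a binary sequence with that least period, and Predictor, having seen $n\ge2$ digits, guesses the next one. We ask for the least $T$ at which Predictor can guarantee nothing better than a coin toss. Writing this threshold as $n+D(n)$, we show that $D(n)$ has normal order $\log\log n$, and we find the limit law of the second term. With respect to natural density,

$$\bigl(D(n)-\log\log n\bigr)\frac{\log\log\log n}{\log\log n}$$

converges in distribution to the minimum of the constant $\sqrt{e^\gamma/2}$ and an exponential variable of mean $e^\gamma$. Here $\gamma$ is Euler's constant. We also prove the bound $D(n)=O(\log n/\log\log n)$ for all large $n$.

## TABLE OF CONTENTS

1. INTRODUCTION
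2. PRELIMINARIES
3. THE GAME WITH UNIFORM PERIOD
4. DIVISORS OF NEIGHBORING INTEGERS
5. STRATEGIES FOR PREDICTOR
6. BOUNDS ON PREDICTOR'S ADVANTAGE
7. THE LIMIT LAW

REFERENCES

## 1. INTRODUCTION.

Shubert [17] introduced a family of games in which one player, Emitter, produces a periodic sequence and the other, Predictor, guesses one of its digits. We consider his game with random period under the following rules:

(1) Chance draws $t$ uniformly from $1,\dots,T$ and reveals it to Emitter only.

(2) Emitter selects a binary sequence of least period $t$.

(3) Predictor sees $n$ digits, guesses the next, and pays one unit if he is wrong.

The value $v(n,T)$ is at most $1/2$, since Predictor may toss a coin. How large must $T$ be before the observed digits are of no use to him? Proposition 3.5 of [17] shows that $T>2n+2$ suffices, and we know of no later published improvement. Subsequent work on adversarial prediction, such as that of Drucker [4] and Smith [18], concerns other models.

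It turns out that the threshold $n+D(n)$ depends on the factorizations of $n+2,n+3,\dots$. Put $\kappa=\sqrt{e^\gamma/2}=0.9436\ldots$. Our main result, Proposition 7.1, is that the integers $n$ with

$$D(n)>\log\log n+x\,\frac{\log\log n}{\log\log\log n}$$

have density $\exp(-e^{-\gamma}x)$ for $0\le x<\kappa$, and density zero for $x>\kappa$.

The reason is roughly as follows. Predictor gains by finding pairs of periods with sum $n+m$ and a common divisor at least $m$. A large prime factor of $n+m$ can serve only one such pair, and this accounts for the first term. A divisor below about $\log n$ can serve many pairs, provided the periods are spread out, and this accounts for the second. The gain ends either at the first $m$ with no suitable small divisor, or when there is no more room to spread the periods. The first obstacle produces the exponential variable and the second produces $\kappa$.

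The nearest arithmetic results known to us concern coprimality. Erdős found the usual size of the longest run of integers not coprime to a given integer [6]. He also bounded the size of squares of lattice points with non-coprime coordinates [5]. From that subject we take the practice of assigning a separate prime to each pair, and of bounding a configuration by multiplying common divisors. Coprime matchings of intervals are studied in [15]. Our problem differs in that the required divisor grows with $m$, and in that the sets of periods are arbitrary. Further borrowed ideas are credited where they are used.

Sections 2 and 3 translate the game into an extremal problem. The main work is in Sections 4 to 6.

## 2. PRELIMINARIES.

Let $\Omega_t$ be the set of binary sequences of least period $t$. A sequence is *$t$-periodic* if its least period divides $t$. We assume $n\ge2$ throughout.

The letter $p$ denotes a prime. We write $\omega(k)$ for the number of distinct prime factors of $k$, and $\omega(k,\mathcal S)$ for the number of those in a set $\mathcal S$. Constants implied by $O$ and $\ll$ may depend on parameters declared fixed. We put $y_+=\max(y,0)$ and

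$$Q(\alpha)=1-\alpha+\alpha\log\alpha\qquad(0\le\alpha\le1).$$

This function decreases from $1$ to $0$, is at least $(1-\alpha)^2/2$, and has integral $1/4$.

Besides the estimates of Chebyshev and Mertens we use three published results.

**(A)** (Fine and Wilf [7].) An $s$-periodic and a $t$-periodic sequence which agree at $s+t-\gcd(s,t)$ consecutive places are equal.

**(B)** (A case of [11, Theorem 01].) For fixed $C$, uniformly in $0<\zeta\le C$ and in sets $\mathcal S$ of primes up to $y$,
$$\sum_{k\le y}\zeta^{\omega(k,\mathcal S)}\ll y\exp\Bigl((\zeta-1)\sum_{p\in\mathcal S}\frac1p\Bigr).$$

**(C)** (Hausman and Shapiro [12]; see also [13].) If $a$ is uniform modulo $q$, the number of integers among $a+1,\dots,a+h$ coprime to $q$ has variance at most its mean $h\varphi(q)/q$.

Say that the periods $s$ and $t$, possibly equal, *clash* if some $\xi\in\Omega_s$ and $\xi'\in\Omega_t$ first differ at place $n+1$.

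**Lemma 2.1:** The periods $s,t$ clash if and only if $s+t-\gcd(s,t)>n$.

**Proof:** Necessity follows from (A). Let $s\le t$ and $k=s+t-\gcd(s,t)>n$. It suffices to find sequences which first differ at place $k$, since we may then delete $k-n-1$ digits. If $s=t$, then $t\ge3$ and we take $(0^{t-2}10)^\infty$ and $(0^{t-2}11)^\infty$.

Let $s<t$. The sums modulo 2 of an $s$-periodic $\xi$ and a $t$-periodic $\xi'$ form a vector space of dimension $k$. Hence there are such $\xi\ne\xi'$ which agree at the first $k-1$ places. By (A) they differ at place $k$. If $s\mid t$, we add one $s$-periodic sequence to both so that $\xi\in\Omega_s$.

The least periods $s'\mid s$ and $t'\mid t$ satisfy $s'+t'-\gcd(s',t')\ge k$, again by (A). Thus the subgroups of orders $s',t'$ in $\mathbb Q/\mathbb Z$ have the same union as those of orders $s,t$. This forces $t'=t$, and also $s'=s$ when $s\nmid t$. ∎

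## 3. THE GAME WITH UNIFORM PERIOD.

Call a pair $(I,J)$ of nonempty sets of positive integers *compatible* if
$$s+t-\gcd(s,t)\le n\qquad\text{for all }s\in I,\ t\in J.$$
Both sets then lie in $[1,n]$. The *excess* and the *width* of the pair are
$$E=|I|+|J|-n,\qquad W=\max I+\max J-n.$$
Let $D(n)$ be the largest excess of a compatible pair. The pair $\{1\},\{1,\dots,n\}$ shows that $D(n)\ge1$.

**Proposition 3.1:** For $T\ge n$,
$$v(n,T)=\min\Bigl\{\frac12,\ 1-\frac{n+D(n)}{2T}\Bigr\}.$$
For every $T\ge1$, we have $v(n,T)=1/2$ if and only if $T\ge n+D(n)$.

**Proof:** Given a behavioral strategy of Predictor, let $y_t$ be its largest probability of error against $\Omega_t$. By [17, Proposition 3.3], $Tv(n,T)$ is the minimum of $\sum_{t\le T}y_t$. We have $y_s+y_t\ge1$ whenever $s,t$ clash.

Conversely, let $y\in[0,1]^T$ satisfy these inequalities. For an observed word $a$ and a digit $b$, let $y^{(b)}$ be the least $y_t$ for which $ab$ begins a member of $\Omega_t$, or $1$ if there is no such $t\le T$. Then $y^{(0)}+y^{(1)}\ge1$. Guessing $1$ with probability $y^{(0)}$ therefore keeps the error against each $\Omega_t$ at most $y_t$.

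We now use the familiar rounding of fractional vertex covers (compare [14] and [17, Proposition 3.4]). For $\tau$ uniform in $(0,1)$, no element of $I=\{t:y_t<\tau\}$ clashes with an element of $J=\{t:y_t<1-\tau\}$. The mean of $|I|+|J|$ is $2\sum(1-y_t)$. In the other direction, any two such sets give the feasible vector $y=1-(1_I+1_J)/2$. Hence
$$v(n,T)=1-\frac1{2T}\max(|I|+|J|),$$
the maximum being over subsets of $[1,T]$ with no clash between them.

If one set is empty the best total is $T$. Otherwise the pair is compatible, by Lemma 2.1. This proves the formula. For $T\le n$ the pair $\{1\},\{1,\dots,T\}$ gives $v(n,T)<1/2$. ∎

For a compatible pair and $m\ge1$ let
$$R_m=\{s\in I:\ n+m-s\in J\}.$$
This set lies in the interval $(n-\max J,\max I]$, which has length $W$. Since $I$ and $n+m-J$ are subsets of $[1,n+m-1]$,

$$|R_m|\ge E-m+1,\qquad\text{and}\qquad\gcd(s,n+m)\ge m\quad(s\in R_m).\tag{1}$$

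**Example:** We have $D(n)=1$ exactly when $n+2$ is prime. Indeed, if $n+2$ is prime then $R_2$ is empty, so $E\le1$. If $p$ is a proper divisor of $n+2$, the pair $[1,p],[1,n+2-p]$ is compatible and has excess 2. In particular $v(5,5)=2/5$, in agreement with the example in [17, Section 3].

**Proposition 3.2:** For all large $n$ there is a compatible pair with
$$E\ge\max\{1,D(n)-16\},\qquad W\le\frac{5\log n}{\log\log n}.$$
Consequently $D(n)\le16+5\log n/\log\log n$.

**Proof:** Put $\ell=\log\log n$. Give the prime $p$ the weight $(\log p)/(p-1)$, and let $\sigma(s)$ be the total weight of the primes dividing $s$. For $s\le n$ the primes above $\log n$ contribute $O(1)$, so $\sigma(s)\le\ell+O(1)$.

Take any compatible pair with $E>0$, and let $s=\max I$, $t=\max J$. The sets $I\cap(n-t,s]$ and $J\cap(n-s,t]$ have together at least $W+E$ elements. By symmetry suppose that the second has at least $W/2$. Then $\gcd(s,n+m)\ge m$ for at least $W/2$ values $m\in[1,W]$, and so

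$$\frac W2\log\frac W{2e}\le\sum_{m\le W}\log\gcd(s,n+m)\le\sum_{p^a\mid s}\Bigl(\frac W{p^a}+1\Bigr)\log p\le W\sigma(s)+\log n.\tag{2}$$

In particular $W\ll\log^2n$.

Call an integer $k\le n$ *heavy* if $\sigma(k)>\ell/4$. The primes between $(\log n)^{1/10}$ and $\log n$ have total weight less than $\ell$. Those among them which divide a given heavy integer have weight at least $\ell/8$. Two distinct integers at distance at most $\log^3n$ share at most 30 of these primes, of total weight $o(1)$. Hence an interval of length $\log^3n$ contains at most eight heavy integers.

If $D(n)\le16$, use the pair $\{1\},[1,n]$. Otherwise start from an optimal pair and delete the heavy elements of $I\cap(n-t,s]$ and $J\cap(n-s,t]$. At most 16 elements are lost. The excess stays positive, so the new maxima lie in these two intervals and are not heavy. For the new pair (2) gives
$$\frac W2\Bigl(\log\frac W{2e}-\frac\ell2\Bigr)\le\log n,$$
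whence $W\le5(\log n)/\ell$. The last assertion follows from $E\le W$. ∎

## 4. DIVISORS OF NEIGHBORING INTEGERS.

From now on $n$ is a uniformly random integer in $(N,2N]$ and $N\to\infty$. An event holds *typically* if its probability tends to one. We fix $x>0$ and put
$$L=\log\log N,\qquad U=\frac{\log N}{\sqrt L},\qquad M=\Bigl\lfloor\frac{xL}{\log L}\Bigr\rfloor .$$
The least common multiple of the integers up to $U$ is $N^{o(1)}$. For events determined by divisors up to $U$, we may therefore treat the residues of $n$ modulo powers of different primes as uniform and independent. The error in probability is $N^{-1+o(1)}$.

Let $d_m$ be the least divisor of $n+m$ which is at least $m$, and let $w_m=\log d_m$. If $2\le m\le L$ and $d_m>L^2$, then

$$\text{every divisor }d\ge m\text{ of }n+m\text{ has a prime factor }\ge d_m.\tag{3}$$

Otherwise all prime factors of $d$ would be below $m$, and multiplying them one at a time would give a divisor in $[m,m^2)$. In particular $d_m$ is then prime.

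**Lemma 4.1:** For $m\le L$ and $L^2\le u\le U$ we have $\mathbb P(d_m>u)\ll\log L/\log u$. For fixed $k$, uniformly in distinct $m_1,\dots,m_k\in[L/\log^3L,\,L]$ and in $u_1,\dots,u_k\in[L^2,U]$,
$$\mathbb P(d_{m_i}>u_i\text{ for all }i)\sim\prod_{i=1}^k\frac{e^{-\gamma}\log L}{\log u_i}.$$

**Proof:** Let $b_m$ be the largest divisor of $n+m$ composed of primes up to $L$. By (3), $d_m>u$ if and only if $b_m<m$ and no prime in $(L,u]$ divides $n+m$.

A prime above $L$ divides at most one $n+m_i$. By Mertens' theorem, the conditions on these primes have joint probability asymptotic to $\prod(\log L/\log u_i)$, and they are independent of the $b_{m_i}$. This gives the first assertion. It remains to show that $\mathbb P(b_{m_i}<m_i\text{ for all }i)\to e^{-k\gamma}$.

In the independent model each possible value $b$ of $b_m$ has probability $b^{-1}\prod_{p\le L}(1-1/p)$. Hence
$$\mathbb P(b_m<y)\to e^{-\gamma}\qquad\text{whenever }y=L^{1+o(1)}.\tag{4}$$
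Compare the exponents of $p$ in the $k$ numbers $n+m_i$ with $k$ independent copies. The distance in total variation is $O(p^{-2})$, except for the $O(\log L)$ primes dividing some $m_i-m_j$ with $i\ne j$, where it is $O(1/p)$. These distances have sum $o(1)$ over $\log^2L<p\le L$. The smaller primes contribute $O(\log\log L)$ to the mean of $\log b_m$.

Thus the $b_{m_i}$ can be coupled with independent copies whose logarithms typically differ from theirs by $o(\log L)$. Now apply (4). ∎

**Lemma 4.2:**

(a) If $u\le U$ and $\log u\sim\theta L$ with $0<\theta\le1$ fixed, then
$$\mathbb P(d_m\le u\text{ for all }m\le M)\to\exp(-e^{-\gamma}x/\theta).$$

(b) If $2\log L\le A<B\le\log U$ and $\log(B/A)\sim c\log L$ with $c>0$ fixed, then typically
$$\sum_{m\le M,\ A<w_m\le B}(M-m+1)\,w_m=\Bigl(\frac{c\,x^2}{4\kappa^2}+o(1)\Bigr)L^2 .$$

**Proof:** Integrating the first bound of Lemma 4.1 gives
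$$\mathbb E\bigl(w_m1[w_m\le\log U]\bigr)\ll\log^2L\qquad(m\le L).\tag{5}$$
By that bound and (5), the indices $m<L/\log^3L$ may be ignored in both parts.

The number of remaining $m\le M$ with $d_m>u$ has $k$th factorial moment tending to $(e^{-\gamma}x/\theta)^k$. It is therefore asymptotically Poisson, and (a) follows.

For (b) put $\phi_m=\int_A^B1[w_m>\tau]\,d\tau$. This differs from $w_m1[A<w_m\le B]$ by at most $A1[w_m>A]+B1[w_m>B]$, which has mean $O(\log L)$. So we may consider $\sum(M-m+1)\phi_m$ instead. Lemma 4.1 gives
$$\mathbb E\phi_m\sim ce^{-\gamma}\log^2L,\qquad\mathbb E\phi_m\phi_{m'}\sim\mathbb E\phi_m\,\mathbb E\phi_{m'}\ \ (m\ne m'),\qquad\mathbb E\phi_m^2\ll L\log L .$$
The sum has mean asymptotic to $ce^{-\gamma}x^2L^2/2=cx^2L^2/(4\kappa^2)$. Its variance is $o(L^4)+O(M^3L\log L)=o(L^4)$. ∎

Call $m$ *rough* if $2\le m\le U$ and $n+m$ has no prime factor up to $U$. We shall need rough $m$ for which $n+m$ has unusually few prime factors. Without the roughness condition, such integers are counted in almost all short intervals by Goudout [9].

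**Lemma 4.3:** Each of the following holds typically.

(a) $\omega(n+m)\le L+L^{2/3}$ for all $m\le L$, and $\omega(n+m)\le3L$ for all $m\le U$.

(b) For a prescribed $h=h(N)\in[L^2,U]$, at least $h/(2L)$ integers $m\le h$ are rough.

(c) For fixed $0<\alpha<1$ and $Q(\alpha)<\theta<1$, at least $L^{19}$ rough $m\le e^{\theta L}$ have $\omega(n+m)\le\alpha L$.

**Proof:** Apply (B) with $\zeta=1+L^{-1/3}$ and with $\zeta=3$. For a single $m$, the two bounds in (a) fail with probabilities $O(\exp(-L^{1/3}/3))$ and $O(e^{-1.2L})$ respectively. Summing over $m$ proves (a). Part (b) follows from (C) with $q=\prod_{p\le U}p$, since $\varphi(q)/q\sim e^{-\gamma}/L$ and $e^{-\gamma}>1/2$.

For (c) fix $\beta,\delta>0$ with
$$\beta+2\delta<\alpha,\qquad Q(\beta)+\delta\log(1/\beta)<\theta.$$
Let $y=N^{1/L^2}$. By (B) with $\zeta=e^{2/\delta}$, typically no $n+m$ with $m\le U$ has more than $\delta L$ prime factors above $y$. Let $\omega_m$ count its prime factors in $(U,y]$, and put $H=\sum_{U<p\le y}1/p=L-3\log L+o(1)$.

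Condition on a class of $n$ modulo $q$ for which (b) holds with $h=e^{\theta L}$. For fixed $0<\zeta\le1$ and distinct $m,m'\le U$ we claim that, uniformly,

$$\mathbb E\zeta^{\omega_m}\sim e^{(\zeta-1)H},\qquad\mathbb E\zeta^{\omega_m+\omega_{m'}}\sim e^{2(\zeta-1)H}.\tag{6}$$

To see this, expand $\prod_{U<p\le y}(1-(1-\zeta)1[p\mid f])$, where $f$ is $n+m$ or $(n+m)(n+m')$. Truncate the expansion at products of $k=\lceil10L\rceil$ primes. All moduli are $N^{o(1)}$, so replacing probabilities by densities costs $N^{-1+o(1)}$ in total. By Bonferroni's inequalities the truncation costs $O((2H)^k/k!)=O(e^{-6L})$. The resulting Euler products give (6).

Let $g_m=\beta^{\omega_m}1[\,|\omega_m-\beta L|\le\delta L\,]$. Apply (6) with $\zeta=\beta e^{\pm\tau}$ for a small fixed $\tau>0$. Relative to $\mathbb E\beta^{\omega_m}$, the two omitted tails are at most
$$\exp\bigl(L(\beta(e^{\pm\tau}-1\mp\tau)-\tau\delta+o(1))\bigr)=o(1).$$
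Hence $\mathbb Eg_m\sim e^{(\beta-1)H}$.

Let $G$ be the sum of $g_m$ over rough $m\le e^{\theta L}$, and let $\mu=\mathbb EG$. Each $g_m$ is at most $g^*=\beta^{(\beta-\delta)L}$. By (6),
$$\mathbb EG^2\le(1+o(1))\mu^2+\mu g^*,\qquad\frac\mu{g^*}\ge\exp\bigl(L(\theta-Q(\beta)-\delta\log(1/\beta)-o(1))\bigr).$$
So typically $G\ge\mu/2$, and then at least $\mu/(2g^*)\ge L^{19}$ terms are nonzero. For each of them $\omega(n+m)\le(\beta+2\delta)L$. ∎

## 5. STRATEGIES FOR PREDICTOR.

By Proposition 3.1, good strategies come from compatible pairs of large excess. We take two intervals and add scattered periods to one of them.

**Proposition 5.1:** Let $0<x<\kappa$ and $K=\lfloor L-L^{2/3}\rfloor$. Then
$$\liminf\mathbb P\bigl(D(n)\ge K+M\bigr)\ge\exp(-e^{-\gamma}x).$$

**Proof:** For $1\le i\le K$ put $V_i=L^{-4}\exp(LQ(i/L))$, so that $L^2\le V_i\le U$.

*Step 1: a supply of large primes.* Let $p_{i,m}$ be the $i$th smallest of the distinct prime factors of $n+m$ above $U$, or $3N$ if there is none. With $\alpha=i/L$, (B) gives
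$$\mathbb P(\log p_{i,m}>\tau)\ll\alpha^{-i}(\tau/L)^{\alpha-1}\qquad(0<\tau<\log3N,\ m\le U).$$
Integration yields
$$\mathbb E\log p_{i,m}\ll L^2\alpha^{-i}e^{\alpha L}=L^2e^{-LQ(\alpha)}\log N.$$
Thus $\sum_{i\le K}\sum_{m\le V_i}\log p_{i,m}$ has mean $O((\log N)/L)$. Typically, then, all these primes exist and their product is at most $\sqrt N$. They are distinct, because they exceed $U$.

*Step 2: sharing the small divisors.* Fix a small $\varepsilon>0$ and suppose that $w_m\le(1-\varepsilon)L$ for all $m\le M$. By Lemma 4.2(a) the probability of this tends to $\exp(-e^{-\gamma}x/(1-\varepsilon))$. The terms with $w_m\le2\log L$ being negligible, Lemma 4.2(b) allows us to assume that
$$\sum_{m\le M}(M-m+1)w_m\le\Bigl(\frac{x^2}{4\kappa^2}+o(1)\Bigr)L^2.\tag{7}$$
By Lemma 4.1 and Markov's inequality we may also assume that at most $(\log L)^{3/4}$ indices $m\le M$ have $w_m>L/\sqrt{\log L}$.

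We seek sets $B_m\subset\{1,\dots,K\}$, for $2\le m\le M$, such that
$$|B_m|=M-m+1,\qquad\sum_{m:\,i\in B_m}w_m\le c_i:=\log\frac{V_i}{2L}.\tag{8}$$
Regard $i$ as a bin of capacity $c_i$. The total capacity is $(1/4+o(1))L^2$.

Give the indices with $w_m>L/\sqrt{\log L}$ disjoint sets of bins, beginning with the first bins. Only $o(L)$ bins are needed, and these have capacity $(1-o(1))L$.

Treat the other indices one at a time, using any $M-m+1$ bins with enough room. If this were impossible at some stage, fewer than $M$ bins would have room $L/\sqrt{\log L}$ left. The total unused capacity would then be at most $ML+L^2/\sqrt{\log L}=o(L^2)$. This contradicts (7), as $x<\kappa$. So (8) can be achieved.

*Step 3: the pair.* Choose distinct integers $h_1,\dots,h_K>M$, taking $h_i$ among the first $K+M\le2L$ positive multiples of $\prod_{m:\,i\in B_m}d_m$. Then $h_i\le V_i$. Put
$$\mathcal H=\{1,\dots,M\}\cup\{h_1,\dots,h_K\}.$$
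To each $(h,m)$ with $h\in\mathcal H$ and $2\le m\le h$ we assign a divisor of $n+m$ which is at least $m$:

- The pair $(h_i,m)$ receives $d_m$ if $m\le M$ and $i\in B_m$. Otherwise it receives $p_{i,m}$.
- For $m\le M$, the $M-m+1$ pairs $(h,m)$ with $m\le h\le M$ receive the unused primes $p_{i,m}$, $i\in B_m$, one each.

Require that $z\equiv0$ modulo $\prod_{m\le M}d_m$, and that $z\equiv-h\pmod p$ whenever a prime $p>U$ is assigned to $(h,m)$. The moduli are coprime and their product is at most $U^M\sqrt N<n$. Hence there is a solution with $1\le z<n$. The divisor assigned to $(h,m)$ now divides $z+h$ in every case.

Let $I=[1,z]\cup(z+\mathcal H)$ and $J=[1,n-z]$. If $s\in I$, $t\in J$ and $s+t=n+m$ with $m\ge2$, then $s=z+h$ with $h\in\mathcal H$ and $h\ge m$. Therefore $\gcd(s,t)=\gcd(s,n+m)\ge m$. The pair is compatible and has excess $K+M$. Finally let $\varepsilon\to0$. ∎

## 6. BOUNDS ON PREDICTOR'S ADVANTAGE.

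Call a compatible pair *narrow* if $E>0$ and $W\le U$. By Proposition 3.2 some narrow pair has $E\ge D(n)-16$.

For a narrow pair, a prime above $U$ divides at most one element of $R_m$. Thus (1) and (3) give

$$|R_m|\le\omega(n+m)\qquad\text{if }m\text{ is rough, or if }m\le L\text{ and }d_m>U.\tag{9}$$

**Proposition 6.1:** For every fixed $x>0$,
$$\limsup\mathbb P\bigl(D(n)\ge L+L^{2/3}+M+16\bigr)\le\exp(-e^{-\gamma}x).$$

**Proof:** Assume the conclusion of Lemma 4.3(a). If some $m\le M$ has $d_m>U$, then (1) and (9) give $E<L+L^{2/3}+M$ for every narrow pair. Apply Lemma 4.2(a) with $u=U$. ∎

To obtain the cutoff at $\kappa$ we must show that no pair has more total capacity than was used in Section 5. This takes two lemmas.

Given a pair and an integer $z$, let
$$X=\{s\in I:s>z\},\qquad Y=\{t\in J:t>n-z\}.$$
The elements of $X$ and of $Y$, counted separately, are the *outliers*. Their *offsets* are $s-z$ and $t-(n-z)$ respectively. An outlier is *far* if its offset is at least $L^{21}$.

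**Lemma 6.2:** Fix $\varepsilon>0$. Typically, every narrow pair admits a $z$ for which all offsets are at most $U$, there are at most $3L$ far outliers, and the logarithms of the offsets of the far outliers have sum at most $(1/4+\varepsilon)L^2$.

**Proof:** As $z$ runs from $n-\max J$ to $\max I$, the difference $|X|-|Y|$ passes from positive to negative in steps of at most 2. Choose $z$ in this range with $\bigl||X|-|Y|\bigr|\le1$. All offsets are then at most $W\le U$.

We first show that $|X|,|Y|\le L^9$. By Lemma 4.3(b) there are rough $m_1<m_2\le L^2$. Put $g=m_2-m_1$. The sets $I$ and $n+m_i-J$ have total size exceeding $n$. By (9) and Lemma 4.3(a) they share at most $3L$ elements. They are therefore complementary in $[1,n+m_i-1]$, up to $O(L^2)$ exceptions. Comparing $i=1$ with $i=2$, we see that only $O(L^2)$ elements $s\in I$ have $s+g\notin I$. So $I$, and likewise $J$, is a union of $O(L^2)$ arithmetic progressions of difference $g$.

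Suppose that $|X|$ or $|Y|$ exceeds $L^9$. Then both sets contain progressions of difference $g$ with $\gg L^7$ terms. Take the $k=\lceil6L\rceil$ largest terms of each and pair them in opposite order. This gives a $k$-term progression of difference $g$ in some $R_m$ with $L^7\ll m\le U$.

For each $p\mid n+m$ discard a term $s_p$ divisible by the highest power of $p$. At least $k/2$ terms remain. The power of $p$ in a remaining term $s$ divides $s-s_p$, and $\prod_{s\ne s_p}|s-s_p|$ divides $g^{k-1}(k-1)!$. Hence the product of $\gcd(s,n+m)$ over the remaining terms divides $g^{k-1}(k-1)!$. By (1), $m^{k/2}\le(gk)^k$. This gives $m\ll L^6$, a contradiction.

Call the integers in $[1,z]\setminus I$ and in $[1,n-z]\setminus J$ *holes*. Their number is $|X|+|Y|-E\le2L^9$. So at most $4L^{18}$ integers are the sum of an outlier and a hole.

Suppose that at least $L^{19}$ rough $m\le h$ satisfy $\omega(n+m)\le\alpha L$. Choose one for which $n+m$ is not such a sum. Every $s\in X$ of offset at least $h$ then belongs to $R_m$. Every $t\in Y$ of offset at least $h$ gives the element $n+m-t\le z$ of $R_m$. By (9), at most $\alpha L$ outliers have offset at least $h$.

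By Lemma 4.3(a),(b) this applies with $h=L^{21}$ and $\alpha=3$. By Lemma 4.3(c) it also applies with $\alpha=i/b$ and $h=e^{\theta_iL}$, where $b$ is a fixed integer, $1\le i<b$, and $Q(i/b)<\theta_i<1$. Arranging the far outliers by decreasing offset, we find that the required sum is at most
$$\Bigl(\frac1b+\frac1b\sum_{i<b}\theta_i+2\theta_{b-1}+o(1)\Bigr)L^2.$$
Take $b$ large and each $\theta_i$ close to $Q(i/b)$. Since $\int_0^1Q=1/4$ and $Q(1)=0$, the lemma follows. ∎

The second lemma says that a clever choice of $z$ cannot make many outliers carry divisors much larger than their offsets. It is a list-decoding estimate for Chinese remainder codes [8], analogous to those for random Reed–Solomon codes in [2] and [1]. The passage to a minimal subset and the final counting follow the pattern of [1]. The partition by a flag of subspaces is from Chen and Zhang [3]. Singling out a subspace by a gap in successive minima is familiar from reduction theory [10].

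**Lemma 6.3:** Fix $0<\varepsilon<1/4$ and put
$$\eta=\varepsilon/10,\qquad\Theta=L^{1-\eta},\qquad\ell=\lceil L^{2\eta}\rceil.$$
Form a set $\mathcal P$ by including each prime with $L^\varepsilon<\log p\le L^{1-\varepsilon}$ independently, with probability at most $L/p$. Call $\mathcal P$ *bad* if $|\mathcal P|\le L^{1-\varepsilon+\eta}$ and there exist

- a subset $\mathcal A\subset\mathcal P$ with $\sum_{p\in\mathcal A}\log p\le L^{1+\eta}$, and
- $\ell$ distinct integers $s$ in an interval of length $V\in[1,e^L]$, each satisfying $\sum_{p\in\mathcal A,\ p\mid s}\log p\ge\log V+4\Theta$.

Then $\mathcal P$ is bad with probability $o(1)$, uniformly in the inclusion probabilities.

**Proof:** Let $\mathcal P$ be bad and put $\rho=\log V+3\Theta$. For a subset $S$ of the $\ell$ integers define
$$F(S)=\sum_{p\in\mathcal A}\bigl(\#\{s\in S:p\mid s\}-1\bigr)_+\log p .$$
For the whole set, $F\ge\ell(\log V+4\Theta)-L^{1+\eta}\ge\ell\rho$. Choose a minimal subset $S=\{s_0,\dots,s_r\}$ with $r\ge1$ and $F(S)\ge r\rho$. Put $e_p=\{a:p\mid s_a\}$ for $p\in\mathcal A$, and $e_p=\emptyset$ for $p\in\mathcal P\setminus\mathcal A$.

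For any partition of $\{0,\dots,r\}$ into $j+1\ge2$ nonempty parts,
$$\sum_p(\text{number of parts met by }e_p-1)_+\log p\ge j\rho.\tag{10}$$
Indeed, the left side is $F(S)$ minus the values of $F$ on the parts. By minimality those values total at most $(r-j)\rho$.

*Step 1: a distinguished subspace.* With the convention $u_0=0$, let
$$\Lambda=\{u\in\mathbb Z^r:\ u_a\equiv u_b\pmod p\text{ for all }p\in\mathcal P\text{ and }a,b\in e_p\}.$$
Let $Z(\tau)$ be the real span of the vectors of $\Lambda$ of Euclidean length at most $\tau$. The vector $(s_a-s_0)_{a=1}^r$ shows that $Z(Ve^\Theta)\ne0$. Among the $r+1$ nested spaces $Z(Ve^{\Theta+i\Theta/\ell})$, $0\le i\le r$, two consecutive ones coincide. Thus for some $\tau\le Ve^{2\Theta}$,
$$Z:=Z(\tau)=Z(\tau e^{\Theta/\ell}),\qquad j:=\dim Z\ge1.\tag{11}$$

*Step 2: many primes are nearly determined by $Z$.* Let $\Gamma=\mathbb Z^r\cap Z$. Restrict the forms $u_a-u_b$, $a,b\in e_p$, to $\Gamma$. Let $r_p^*$ be their rank over $\mathbb Q$ and $r_p$ their rank modulo $p$.

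The index of $\Lambda\cap Z$ in $\Gamma$ is $\prod p^{r_p}$. The covolume of $\Gamma$ is at least 1, and that of $\Lambda\cap Z$ is at most $\tau^j$ by Hadamard's inequality. Therefore
$$\sum r_p\log p\le j(\rho-\Theta).$$

Next choose $j$ coordinate forms which are a basis of the dual of $Z$. Let $F_i$ be the span of the first $i$ of them, with $F_0=0$. Partition $\{0,\dots,r\}$ according to the least $i$ such that $u_a|_Z\in F_i$. There are $j+1$ nonempty parts, and forms taken from different parts are affinely independent. Hence (10) gives
$$\sum r_p^*\log p\ge j\rho.$$
As $0\le r_p^*-r_p\le j$, the primes with $r_p<r_p^*$ have logarithms totalling at least $\Theta$.

Each such prime divides the greatest common divisor $g(Z,e_p)$ of the minors of order $r_p^*$ of the above forms, written in a basis of $\Gamma$. This positive integer depends only on $Z$ and $e_p$. It divides a nonzero minor obtained by evaluating the forms on $j$ independent vectors of $\Gamma$ of length at most $\tau\le e^{2L}$. So it is at most $\ell!\,(2e^{2L})^\ell$ and has fewer than $L^2$ prime factors.

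*Step 3: counting.* Every $\log p$ is $o(\Theta/\ell)$. Among the primes with $r_p<r_p^*$ we can therefore choose a set $\mathcal C$ whose product $q$ satisfies
$$\Theta/(2\ell)\le\log q\le\Theta/\ell.$$
Let $\mathcal P'=\mathcal P\setminus\mathcal C$, and define $\Lambda'$ like $\Lambda$ using only the primes of $\mathcal P'$. Then $q\Lambda'\subset\Lambda\subset\Lambda'$. By (11), the vectors of $\Lambda'$ of length at most $\tau$ span exactly $Z$. The spans of short vectors form a chain, so $Z$ is determined by $\Lambda'$ and $j$.

Given $\mathcal P'$, we can thus recover $\mathcal C$ from the following data:

- the numbers $r$, $j$ and $|\mathcal C|$;
- the sets $e_p$ for $p\in\mathcal P'$;
- for each member $p$ of $\mathcal C$, its set $e_p$ and its position among the prime factors of $g(Z,e_p)$.

With $k=L^{1-\varepsilon+\eta}$, the number of possibilities is at most $\ell^2k(2^\ell L^2)^k=\exp(O(L^{1-7\eta}))$.

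The probability of the outcome $\mathcal P'\cup\mathcal C$ is at most that of the outcome $\mathcal P'$ multiplied by $\prod_{p\in\mathcal C}(2L/p)\le q^{-1/2}$. Summing over $\mathcal P'$, we bound the probability of a bad set by $\exp(O(L^{1-7\eta})-\Theta/(4\ell))$. This tends to zero, because $\Theta/\ell\sim L^{1-3\eta}$. ∎

**Proposition 6.4:** If $x>\kappa$, then typically $D(n)<L+L^{2/3}+M+16$.

**Proof:** Fix $0<\varepsilon<1/4$ so small that
$$(1-3\varepsilon)\frac{x^2}{4\kappa^2}>\frac14+\varepsilon,\tag{12}$$
and let $\eta,\Theta,\ell$ be as in Lemma 6.3. We first record two further typical properties of $n$.

Let $\mathcal P$ consist of the primes with $L^\varepsilon<\log p\le L^{1-\varepsilon}$ which divide $n+m$ for some $m\le M$ with $w_m>L^\varepsilon$. The set of these $m$ is determined by the residues of $n$ modulo powers of primes up to $\exp(L^\varepsilon)$. Given those residues, $\mathcal P$ has the form required in Lemma 6.3. By Lemma 4.1, $\mathbb E|\mathcal P|\ll L^{1-\varepsilon}\log L$. Typically, therefore, $|\mathcal P|\le L^{1-\varepsilon+\eta}$ and $\mathcal P$ is not bad.

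Let
$$\mathcal M=\{m\le M:L^\varepsilon<w_m\le L^{1-2\varepsilon}\}.$$
For $m\in\mathcal M$ let $\mathcal S_m$ be the set of prime factors of $n+m$ in $[d_m,U]$. These sets are disjoint. Let $\mathcal S$ be their union, and write $w(p)=w_m$ for $p\in\mathcal S_m$. The event that $d_m$ equals a given prime does not depend on residues modulo larger primes. So the conditional mean of $|\mathcal S_m|$ given $d_m$ is $O(\log L)$. By (5) and Markov's inequality, typically
$$\sum_{p\in\mathcal S}w(p)\le L\log^3L.\tag{13}$$

Suppose now that $n$ is typical and that some narrow pair has $E\ge L+L^{2/3}+M$. Choose $z$ by Lemma 6.2, and let $a_p$ be the number of far outliers divisible by $p$.

Let $m\in\mathcal M$. By (1) and (3), every $s\in R_m$ shares with $n+m$ a prime $p\ge d_m$. This prime also divides $n+m-s$. A prime above $U$ serves at most one $s$. If neither $s\in I$ nor $n+m-s\in J$ is a far outlier, then $|s-z|\le L^{21}$, so a prime of $\mathcal S_m$ serves at most one such $s$. Consequently
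$$|R_m|\le\omega(n+m)+\sum_{p\in\mathcal S_m}a_p.$$
By (1) and Lemma 4.3(a), the last sum is at least $M-m+1$. Multiply by $w_m$ and sum over $\mathcal M$. Lemma 4.2(b) gives
$$\sum_{p\in\mathcal S}w(p)a_p\ge\Bigl((1-3\varepsilon)\frac{x^2}{4\kappa^2}-o(1)\Bigr)L^2.\tag{14}$$

We bound the same sum from above. Let
$$\mathcal A=\{p\in\mathcal S:\log p\le w(p)\log^4L\}.$$
Then $\mathcal A\subset\mathcal P$, and $\sum_{p\in\mathcal A}\log p\le L\log^7L\le L^{1+\eta}$ by (13).

Round the logarithm of each far offset up to a multiple of $\Theta$, or to $L$ if that is smaller. Group the far outliers of $X$, and separately those of $Y$, by the rounded value $\log V$. There are $O(L^\eta)$ groups, and each lies in an interval of length $V$. Since $\mathcal P$ is not bad, all but fewer than $\ell$ members $s$ of each group satisfy
$$\sum_{p\in\mathcal A,\ p\mid s}\log p\le\log(\text{offset of }s)+5\Theta.$$
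Each exceptional member contributes at most $L^{1+\eta}$. Using $w(p)\le\log p$ and Lemma 6.2, we obtain
$$\sum_{p\in\mathcal A}w(p)a_p\le\Bigl(\frac14+\varepsilon\Bigr)L^2+15L\Theta+O(L^{1+4\eta})=\Bigl(\frac14+\varepsilon+o(1)\Bigr)L^2.\tag{15}$$

For the other primes, note that two outliers on the same side differ by at most $U$. Their common prime factors thus have product at most $U$. Summing over pairs of far outliers gives $\sum_p(a_p-2)_+^2\log p\ll L^3$. Also, by (13),
$$\sum_{p\in\mathcal S\setminus\mathcal A}\frac{w(p)^2}{\log p}\le\frac L{\log L}.$$
The Cauchy–Schwarz inequality now yields
$$\sum_{p\in\mathcal S\setminus\mathcal A}w(p)a_p\le2L\log^3L+O\Bigl(\frac{L^2}{\sqrt{\log L}}\Bigr)=o(L^2).\tag{16}$$

Together (14), (15) and (16) contradict (12). Typically, then, every narrow pair has $E<L+L^{2/3}+M$, and Proposition 3.2 completes the proof. ∎

## 7. THE LIMIT LAW.

For $n\ge16$ define
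$$\Delta(n)=\bigl(D(n)-\log\log n\bigr)\frac{\log\log\log n}{\log\log n}.$$

**Proposition 7.1:** Let $\kappa=\sqrt{e^\gamma/2}$. For every real $x\ne\kappa$, the set of $n$ with $\Delta(n)>x$ has natural density
$$\begin{cases}1&\text{if }x\le0,\\ \exp(-e^{-\gamma}x)&\text{if }0<x<\kappa,\\ 0&\text{if }x>\kappa.\end{cases}$$
Thus $\Delta(n)$ converges in distribution to the minimum of $\kappa$ and an exponential variable of mean $e^\gamma$.

**Proof:** On $(N,2N]$ we have $\log\log n=L+o(1)$, and $L^{2/3}=o(L/\log L)$.

For $0<x<\kappa$, apply Proposition 5.1 with a parameter slightly above $x$, and Proposition 6.1 with one slightly below $x$. Letting both parameters tend to $x$ gives $\mathbb P(\Delta(n)>x)\to\exp(-e^{-\gamma}x)$. The case $x\le0$ follows by monotonicity. For $x>\kappa$, apply Proposition 6.4 with a parameter between $\kappa$ and $x$.

Summation over dyadic intervals turns these limits into natural densities. ∎

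**Corollary:** As $n\to\infty$ through a set of density one, the least $T$ with $v(n,T)=1/2$ is $n+(1+o(1))\log\log n$, and
$$v(n,n)=\frac12-(1+o(1))\frac{\log\log n}{2n}.$$

**Remark:** The limit law has an atom at $\kappa$, of mass $\exp(-e^{-\gamma}\kappa)=0.588\ldots$. The exceptional set in the corollary cannot be dispensed with, since $D(n)=1$ whenever $n+2$ is prime. We have not determined the maximal order of $D(n)$, for which Proposition 3.2 gives only an upper bound.
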